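# Conformalized Multiple Testing Beyond the Mean: Sharp Tail Control with Arbitrary Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The ECOT procedure of Huo, Wu, Zou and Ren controls the false discovery rate with arbitrary data-dependent scores. We show that at level $\alpha$ its false discovery proportion can still reach $\gamma>\alpha$ with probability approaching $\alpha/\gamma$, however many discoveries it makes. Under the same exchangeability assumption, we extend their guarantee from the mean to factorial moments of any order, with the constants of split conformal testing. Refits that exchange at most $d$ test points with calibration points suffice to control $2d$ moments. For large rejection sets, the worst-case exceedance probability then equals $(\alpha/\gamma)^{2d}$. This is optimal among procedures that agree with ECOT whenever those refits leave the scores unchanged. For two-sample learners, the case $d=1$ uses only the refits that ECOT already performs.

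## 1 Introduction

Conformalized multiple testing screens a batch of observations with a learned score while limiting false discoveries. Such a screen is often run once, so the error in the reported list matters as well as its average over repetitions.

Let $\mathcal C$ index $n$ null calibration points and let $\mathcal U$ index $m$ test points. We condition on the labels throughout. Write $\mathcal H_0\subseteq\mathcal U$ for the true nulls, $m_0=|\mathcal H_0|$ and $\pi_0=m_0/m$, and fix $\alpha\in(0,1)$. For a rejection set $\mathcal R$, let
$$V(\mathcal R)=|\mathcal R\cap\mathcal H_0|,\qquad \mathrm{FDP}=\frac{V(\mathcal R)}{1\vee|\mathcal R|},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$
Given scores $f=(f_i)$, split conformal testing applies the Benjamini–Hochberg (BH) procedure to
$$p_j(f)=\frac{1+\#\{i\in\mathcal C:f_i\ge f_j\}}{n+1},\qquad j\in\mathcal U. \tag{1}$$

This gives $\mathrm{FDR}\le\alpha\pi_0$ for pre-trained scores (Bates et al., 2023) and for scores that treat calibration and test points symmetrically (Marandon et al., 2024). Theorem 1 of Huo et al. (2025) removes the symmetry requirement. Their procedure, ECOT, refits the score after permuting one test point with the calibration sample, and it has the same FDR bound for every score.

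With symmetric scores the tail of the FDP is also well understood. With arbitrary scores, the FDR bound gives only Markov's inequality. This raises two questions. Can the tail be controlled under the same assumption? How many test points must be permuted at a time to do so?

### 1.1 Preview of contributions

Write $(x)_k=x(x-1)\cdots(x-k+1)$ and
$$h_k(r)=\prod_{i=0}^{k-1}\frac{\alpha r(n+1)/m+i}{n+1+i}.$$
We study the inequalities
$$\mathbb E\left[\frac{(V(\mathcal R))_k}{h_k(|\mathcal R|)}\right]\le (m_0)_k, \tag{$\mathrm M_k$}$$
where $0/0=0$. Since $h_1(r)=\alpha r/m$, inequality $(\mathrm M_1)$ is exactly $\mathrm{FDR}\le\alpha\pi_0$. For large calibration and rejection sets, $(\mathrm M_k)$ says approximately that $\mathbb E[\mathrm{FDP}^k]\le(\alpha\pi_0)^k$.

(i) **All moments for arbitrary scores.** For any $K$, we construct a procedure satisfying $(\mathrm M_1),\dots,(\mathrm M_K)$. It equals ECOT when $K=1$, and for every $K$ when the score is symmetric. We also give an FDP confidence bound for the unmodified ECOT set.

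(ii) **Two moments per exchanged point.** A second procedure obtains $(\mathrm M_1),\dots,(\mathrm M_{2d})$ by exchanging at most $d$ points. Its loss of power relative to ECOT is bounded by an observable ratio. Its validity needs no stability assumption.

(iii) **The exact worst-case tail.** For large rejection sets, the worst-case value of $\Pr(\mathrm{FDP}\ge\gamma)$ is $\alpha/\gamma$ for ECOT and $(\alpha/\gamma)^{2d}$ for the second procedure. A lower bound matches the latter, including its constant.

### 1.2 Related work

ECOT builds on the conditional calibration of Fithian and Lei (2022). Lee and Ren (2024) use conditional calibration to boost e-values, and Ramdas (2026) enlarges the ECOT set by anchored e-closure. These results concern the expected FDP. Our pruning step extends the common-uniform pruning of Jin and Candès (2026) from single hypotheses to subsets.

Gazin et al. (2024) and Song et al. (2026) derive FDP confidence bounds from the joint law of conformal p-values. That law requires exchangeable null scores, which the general ECOT setting does not provide. Closed testing (Goeman and Solari, 2011) could handle arbitrary scores through a permutation test for every subset. It would permute arbitrarily many test points and would not by itself give the FDR bound. Our confidence bound follows the e-value form of that idea (Vovk and Wang, 2023). The inequalities $(\mathrm M_k)$ are conformal analogues of moment formulae for BH under independence (Ferreira and Zwinderman, 2006).

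In prediction, training-conditional coverage can fail for full conformal methods (Bian and Barber, 2023), and it holds under assumed stability (Liang and Barber, 2025). Extreme values over refits appear in jackknife-minmax (Barber et al., 2021), and Ndiaye (2022) brackets conformal scores using stability bounds. Checking stability at the observed data is the idea behind propose-test-release (Dwork and Lei, 2009). Our lower bound adapts the random-order partition of Calinescu et al. (2005).

### 1.3 Organisation of the paper

Section 2 gives the general theorem and two special cases. Section 3 halves the number of exchanged points, and Section 4 proves optimality. Section 5 discusses limitations. The main proofs are in the Appendix.

## 2 Higher-order framework for conformalized multiple testing

Let $D$ be the data, including any auxiliary labelled sample. For a permutation $\sigma$ of $\mathcal C\cup\mathcal U$, the dataset $D_\sigma$ has $X_{\sigma(i)}$ in position $i$ and the same auxiliary sample. For $J\subseteq\mathcal U$, let $\Omega_J$ be the group of permutations fixing every index outside $\mathcal C\cup J$. We use the assumption of Huo et al. (2025).

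**Assumption 1.** Given all other data, $(X_i:i\in\mathcal C\cup\mathcal H_0)$ is exchangeable.

We first recall ECOT. Each $j\in\mathcal U$ has a score function $S^{(j)}$ fitted to $D$, and $S^{(j)}_\sigma$ is its refit on $D_\sigma$. Any training randomness is held fixed. Put
$$G_j(t)=\frac1{|\Omega_{\{j\}}|}\sum_{\sigma\in\Omega_{\{j\}}}\mathbb I\{S^{(j)}_\sigma(X_{\sigma(j)})\ge t\},\qquad p_j=G_j(S^{(j)}(X_j)).$$
For $\ell\ne j$, let $\mu_{j\ell}$ be the median of $S^{(j)}_\sigma(X_\ell)$ over $\Omega_{\{j\}}$. Let $\mathcal R_j$ be the level-$\alpha$ BH set for the values $G_j(\mu_{j\ell})$, with the value $0$ in position $j$. The initial set is
$$\mathcal R^{\rm init}=\{j:p_j\le\alpha|\mathcal R_j|/m\}.$$
ECOT returns this set if $|\mathcal R_j|\le|\mathcal R^{\rm init}|$ for all its members, and a randomly pruned subset otherwise.

We use two results of Huo et al. (2025). Their Theorem 1 states that ECOT satisfies $(\mathrm M_1)$ under Assumption 1. Their Proposition 2.2 shows that ECOT equals BH on (1) when all the fits give one common score.

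A *rule* is a measurable, possibly randomised map $\mathcal A$ from datasets to subsets of $\mathcal U$. ECOT with arbitrary scores is our main example. Given a rule and an integer $K\ge1$, the procedure has three steps.

- **Initial selection.** Compute $A=\mathcal A(D)$.

- **Load computation.** For nonempty $J\subseteq\mathcal U$, define a weight and a *load* by
$$W_J(D)=\frac{\mathbb I\{J\subseteq\mathcal A(D)\}}{h_{|J|}(|\mathcal A(D)|)},\qquad L_J=\frac1{|\Omega_J|}\sum_{\sigma\in\Omega_J}\mathbb E[W_J(D_\sigma)\mid D].$$
The expectation is over the randomness of the rule.

- **Pruning.** Draw an independent $\xi\sim U(0,1)$. Return a largest set $\mathcal R\subseteq A$, with ties broken in a fixed order, such that
$$\xi L_J\,h_{|J|}(|A|)\le h_{|J|}(|\mathcal R|)\quad\text{for all }J\subseteq\mathcal R\text{ with }1\le|J|\le K. \tag{2}$$

The loads can also be used without pruning. Suppose $|A|\ge k$, and let $0\le v<|A|$ be an integer. List the loads of the $k$-subsets of $A$ and delete the $\binom vk$ largest. Let $\Lambda_k(v)$ be the largest one remaining.

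**Theorem 1.** *Suppose Assumption 1 holds, and let $\mathcal A$ be any rule.*

*(i) The pruned set satisfies $(\mathrm M_k)$ for every $k\le K$. In particular, $\mathrm{FDR}\le\alpha\pi_0$.*

*(ii) Fix $k\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, either $|A|<k$ or*
$$(V(A))_k\le\min_{0\le v<|A|}\left\{(v)_k+\delta^{-1}(m_0)_k\,h_k(|A|)\,\Lambda_k(v)\right\}.$$

*(iii) The rule $\mathcal A$ satisfies $(\mathrm M_k)$ for every null set and distribution allowed by Assumption 1 if and only if $L_J\le1$ for every dataset and every $J$ of size $k$.*

By part (iii), pruning leaves a rule unchanged whenever that rule already has the guarantees in part (i). Taking $\mathcal A$ to be ECOT and $K=1$ therefore returns ECOT with its original guarantee. Part (ii) costs no discoveries, and it becomes computable when $m_0$ is replaced by $m$.

**Corollary 1.** *If $\mathcal R$ satisfies $(\mathrm M_k)$, then with probability at least $1-\delta$ either $\mathcal R$ is empty or*
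$$\mathrm{FDP}\le\delta^{-1/k}\pi_0\left\{\alpha+\frac{(k-1)m}{2(n+1)|\mathcal R|}\right\}+\frac{k-1}{|\mathcal R|}. \tag{3}$$

Thus the factor $1/\delta$ available from FDR control becomes $\delta^{-1/k}$. Suppose the pruned set is reported only when the right side of (3), with $\pi_0$ replaced by one, is at most $\gamma$. Then $\mathrm{FDR}\le\alpha\pi_0$ and $\Pr(\mathrm{FDP}>\gamma)\le\delta$ both hold in finite samples.

**Remark 1.** Parts (i) and (ii) use only the inequality $\mathbb E[W_J/L_J]\le1$ for $J\subseteq\mathcal H_0$. This remains true if $L_J$ is replaced by the average of $W_J(D)$ and the weights at any fixed number of independent uniform permutations from $\Omega_J$, because those weights are exchangeable. This is the soft-rank e-value of Wang and Ramdas (2022). Hence validity does not require enumerating $\Omega_J$.

### 2.1 Special case: symmetric score function

**Proposition 2.1.** *Suppose all hypotheses share a score that is invariant under permutations of $\mathcal C\cup\mathcal U$, and let $\mathcal A$ be ECOT. Then every load is at most one, so no pruning occurs for any $K$. If the scores are distinct and $\alpha(n+1)/m$ is an integer, every load equals one. In that case every $(\mathrm M_k)$ is an equality under Assumption 1.*

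The constants in Theorem 1 are therefore those of split conformal testing with all $n$ null points kept for calibration. They cannot be lowered without excluding that method.

### 2.2 Special case: consistent rejection rule

The confidence bound is also informative without symmetry or stability. It suffices that the rule converges, at any rate, on the original data.

**Proposition 2.2.** *Let the calibration points be i.i.d. from $F_0$ and the test points i.i.d. from $Q=\pi F_0+(1-\pi)F_1$, where $\pi>0$ and $F_1\ll F_0$. Let these samples and the auxiliary data be independent. Suppose that, as $m,n\to\infty$,*
$$m^{-1}\big|\mathcal A(D)\,\triangle\,\{j\in\mathcal U:X_j\in B\}\big|\to0$$
*in probability, for a fixed set $B$ with $Q(B)>0$. Suppose also that nonempty outputs have size at least $\rho m$ for a fixed $\rho>0$. Then, for fixed $k$ and $\eta\in(0,1)$,*
$$\Lambda_k(\lfloor\eta|A|\rfloor)\to\left\{\frac{F_0(B)}{\alpha Q(B)}\right\}^k\quad\text{in probability}.$$

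The size condition can be enforced by discarding small outputs. For $\rho<Q(B)$, this changes the observed output with vanishing probability.

If $F_0(B)\le\alpha Q(B)$, the computable FDP bound from Theorem 1(ii) is at most $\alpha\delta^{-1/k}+o_P(1)$, since $\eta$ is arbitrary.

## 3 Enhanced approach: two moments per exchanged point

The *depth* of a permutation $\sigma$ is $|\sigma(\mathcal U)\setminus\mathcal U|$, the number of calibration points that it moves into the test sample. Small depth matters because a score trained to separate the two samples loses its signal when they are thoroughly mixed. Theorem 1 evaluates a rule at depth $K$ to obtain $K$ moments. We now show that half this depth suffices.

**Algorithm 1 (ECOT-int).** Fix $d\ge1$ and put $K=2d$.

1. **Score intervals.** For each $i\in\mathcal C\cup\mathcal U$, let $[a_i,b_i]$ be the smallest interval containing $S^{(j)}_\sigma(X_i)$ for all $j\in\mathcal U$ and all $\sigma$ of depth at most $d$.

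2. **P-value computation.** For $j\in\mathcal U$, set
$$\overline p_j=\frac{1+\#\{i\in\mathcal C:b_i\ge a_j\}}{n+1},\qquad \underline p_j=\frac{1+\#\{i\in\mathcal C:a_i\ge b_j\}}{n+1}.$$

3. **Testing procedure.** Let $\mathcal R^-\subseteq\mathcal R^+$ be the BH sets for $\overline p$ and $\underline p$, with sizes $r^-\le r^+$. Return $\mathcal R^-$ with probability $h_K(r^-)/h_K(r^+)$, and the empty set otherwise.

An overfitted model may score a point very differently in the two samples, which widens the intervals. The *restricted version* of the algorithm addresses this. It forms $[a_i,b_i]$ only from permutations with $i\in\sigma(\mathcal U)$, and it takes $K=2d-1$.

**Theorem 2.** *The following statements hold for both versions of Algorithm 1.*

*(i) Under Assumption 1, for arbitrary scores, the output satisfies $(\mathrm M_k)$ for every $k\le K$.*

*(ii) If all the intervals are single points, the output equals the ECOT set.*

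*(iii) If the scores ignore the order of the calibration sample, then $\mathcal R^{\rm ECOT}\subseteq\mathcal R^+$. Moreover, when $r^+>0$,*
$$\mathbb E\big[|\mathcal R|\mid D\big]\ge(r^-/r^+)^{K+1}\,|\mathcal R^{\rm ECOT}|.$$

*Parts (i) and (iii) remain true for any larger intervals computed from $D$.*

The factor of two comes from a midpoint argument. Two datasets that differ by $2d$ exchanges share a refit of depth at most $d$, so their intervals for each observation intersect. Pairwise intersecting intervals have a common point. Hence, for each $J$ with $|J|\le2d$, one fixed score vector lies in the intervals of all the datasets $D_\sigma$, $\sigma\in\Omega_J$. The proof compares the algorithm with BH on this vector, which never has to be computed.

**Corollary 2.** *Fix $d$ and let $m,n\to\infty$. Suppose the empirical survival functions of the lower and upper endpoints both converge uniformly in probability to $\bar F_0$ on $\mathcal C$ and to $\bar F$ on $\mathcal U$, where the limits are continuous survival functions. Suppose $\bar F_0-\alpha\bar F$ is positive on $(-\infty,c^*)$ and negative just to the right of $c^*$. Then $r^-/m$ and $r^+/m$ both tend in probability to $\bar F(c^*)>0$. In the setting of Theorem 2(iii), Algorithm 1 therefore misses only $o_P(m)$ of the ECOT discoveries.*

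**Example 1.** Score each point by the fraction of test points among its $\kappa$ nearest neighbours in the pooled sample, assuming distinct distances. This score is not symmetric between the samples. A permutation of depth $d$ changes it by at most $d/\kappa$, so the intervals $S(X_i)\pm d/\kappa$ give $2d$ moments without any refitting.

## 4 Optimality of the permutation depth

A *two-sample learner* produces one common score and ignores the order within each sample. For such a learner, the refits of depth at most one are exactly those used by ECOT.

A *procedure* specifies a rule for each pair of sample sizes and each two-sample learner. Call a dataset *$d$-stable* if no refit of depth at most $d$ changes the score of any observation. Call a procedure *$d$-faithful* if it returns the ECOT set on every $d$-stable dataset.

Faithfulness places no limit on computation. It also holds automatically for any procedure that sees only the scores from refits of depth at most $d$ and reduces to split conformal BH for pre-trained scores. On a $d$-stable dataset, such a procedure cannot distinguish the learner from a pre-trained one.

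For $\gamma\in(\alpha,1)$, define the worst-case exceedance probability of a procedure by
$$\mathcal E(\gamma)=\lim_{r\to\infty}\ \sup\ \Pr(\mathrm{FDP}\ge\gamma,\ |\mathcal R|\ge r).$$
The supremum is over $n\ge m$, two-sample learners, and distributions satisfying Assumption 1. The limit exists by monotonicity. It excludes the fluctuations of small rejection sets, which affect even BH with independent p-values.

**Theorem 3.** *Let $0<\alpha<\gamma<1$ and $d\ge1$.*

*(i) If $\alpha<1/2$, then ECOT has $\mathcal E(\gamma)=\alpha/\gamma$.*

*(ii) Every $d$-faithful procedure has $\mathcal E(\gamma)\ge(\alpha/\gamma)^{2d}$.*

*(iii) Algorithm 1, in its unrestricted version, is $d$-faithful and has $\mathcal E(\gamma)=(\alpha/\gamma)^{2d}$.*

*The lower bounds hold already for independent observations with i.i.d. nulls.*

Together with Corollary 1, part (ii) shows that no $d$-faithful procedure always satisfies $(\mathrm M_{2d+1})$. The refits of ECOT thus support exactly two moments, one more than its original guarantee.

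For example, take $\alpha=0.05$ and $\gamma=0.2$. The value of $\mathcal E(\gamma)$ is $1/4$ for ECOT and $1/16$ for Algorithm 1 with the same refits. At depth two it is $1/256$. All three procedures have $\mathrm{FDR}\le\alpha\pi_0$.

## 5 Concluding Remarks

Three limitations suggest further work. First, the stronger error guarantee is not a uniform gain in power. Both procedures can lose discoveries when scores are very unstable, and we have not measured this loss numerically. Second, exact loads and intervals can be expensive. Remark 1 permits sampling for the loads, but we have no sampled version of the midpoint argument. Third, Theorem 3 establishes optimality for the unrestricted intervals. We do not know whether $2d-1$ moments is optimal for the restricted ones.

## References

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.

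Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.

Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electron. J. Stat.* 17.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2.

Calinescu, G., Karloff, H. and Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34.

Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.

Ferreira, J. A. and Zwinderman, A. H. (2006). On the Benjamini–Hochberg method. *Ann. Statist.* 34.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50.

Gazin, U., Blanchard, G. and Roquain, E. (2024). Transductive conformal inference with adaptive scores. *AISTATS*.

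Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* 26.

Huo, Y., Wu, X., Zou, C. and Ren, H. (2025). Unified conformalized multiple testing with full data efficiency. arXiv:2508.12085.

Jin, Y. and Candès, E. J. (2026). Model-free selective inference under covariate shift via weighted conformal p-values. *Biometrika*.

Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.

Liang, R. and Barber, R. F. (2025). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *Ann. Statist.* 53.

Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.* 52.

Ndiaye, E. (2022). Stable conformal prediction sets. *ICML*.

Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

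Song, Z., Jin, Y. and Candès, E. J. (2026). Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.

Vovk, V. and Wang, R. (2023). Confidence and discoveries with e-values. *Statist. Sci.* 38.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B* 84.

## Appendix A. Technical details

### A.1 Auxiliary lemmas

We repeatedly use a basic property of BH: if $r$ p-values are each at most $\alpha r/m$, then all of them are rejected. For a score vector $f$, let $\mathrm{BH}_f(\sigma)$ be the BH set obtained from (1) when position $i$ has score $f_{\sigma(i)}$.

**Lemma A.1.** *For every fixed $f$ and every $J\subseteq\mathcal U$ of size $k\ge1$,*
$$\frac1{|\Omega_J|}\sum_{\sigma\in\Omega_J}\frac{\mathbb I\{J\subseteq\mathrm{BH}_f(\sigma)\}}{h_k(|\mathrm{BH}_f(\sigma)|)}\le1.$$
*Equality holds if the scores are distinct and $\alpha(n+1)/m$ is an integer.*

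**Proof.** Let $E=\{\sigma\in\Omega_J:J\subseteq\mathrm{BH}_f(\sigma)\}$. For the inequality we may assume that $E$ is nonempty. Let $c$ be the smallest score rejected under any $\sigma\in E$, and put
$$N=\#\{i\in\mathcal C\cup J:f_i\ge c\},\qquad r=k+\#\{\ell\in\mathcal U\setminus J:f_\ell\ge c\}.$$

Consider a permutation in $E$ attaining $c$. A BH set is an upper level set of the test scores, so this permutation rejects exactly $r$ points. It leaves $N-k$ calibration scores at least $c$. Its largest rejected p-value therefore satisfies
$$\frac{N-k+1}{n+1}\le\frac{\alpha r}{m}. \tag{4}$$

Now take any $\sigma\in\Omega_J$ that places scores at least $c$ in every position of $J$. There are $r$ test scores at least $c$, and by (4) their p-values are at most $\alpha r/m$. They are all rejected, so $\sigma\in E$. By the minimality of $c$, nothing else is rejected. Conversely, every member of $E$ is of this form.

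Thus $|\mathrm{BH}_f(\sigma)|=r$ on $E$, and (4) gives
$$\frac{|E|}{|\Omega_J|}=\frac{(N)_k}{(n+k)_k}=\prod_{i=0}^{k-1}\frac{N-k+1+i}{n+1+i}\le h_k(r).$$

For equality, let $\alpha(n+1)/m$ be an integer and let the scores be distinct. Placing the $k$ largest scores of $\mathcal C\cup J$ in $J$ gives them p-value $1/(n+1)\le\alpha/m$, so $E$ is nonempty.

Suppose (4) is strict. Then $N-k+2\le\alpha r(n+1)/m<n+1$, so $\mathcal C\cup J$ contains a score below $c$. Let $c'$ be the largest such score. Place it in $J$ together with $k-1$ scores at least $c$. At least $r$ test scores are now at least $c'$, and each has p-value at most $(N-k+2)/(n+1)\le\alpha r/m$. This permutation lies in $E$ and rejects $c'<c$, a contradiction. Hence (4) is an equality, and so is the lemma. ∎

The next lemma is a case of the dependency-control inequality of Blanchard and Roquain (2008).

**Lemma A.2.** *If $g\ge0$ is nonincreasing, $w>0$ and $\xi\sim U(0,1)$, then*
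$$\mathbb E\left[\frac{\mathbb I\{\xi\le wg(\xi)\}}{g(\xi)}\right]\le w.$$

**Proof.** The set $\{x\in(0,1):x\le wg(x)\}$ is an initial interval. If it is empty, the expectation is zero. Otherwise let $x^*$ be its right endpoint. For $x<y<x^*$ we have $wg(x)\ge wg(y)\ge y$, so $g(x)\ge x^*/w$. Integrating $1/g$ over $(0,x^*)$ gives at most $w$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Let $J\subseteq\mathcal H_0$. The law of $D$ and the value of $L_J$ are both invariant under $\Omega_J$. Averaging over this group gives
$$\mathbb E[W_J]=\mathbb E[L_J],\qquad \mathbb E[W_J/L_J]=\Pr(L_J>0)\le1. \tag{5}$$
Here $W_J=0$ almost surely on $\{L_J=0\}$. We also use the identity
$$(V(\mathcal R))_k=k!\sum_{J\subseteq\mathcal H_0,\ |J|=k}\mathbb I\{J\subseteq\mathcal R\}. \tag{6}$$

**(i) Moment bounds.** Condition on $D$ and $A$, and fix $J\subseteq A$ of size $k\le K$. Increasing $\xi$ shrinks the family of sets satisfying (2). Hence $g(\xi)=h_k(|\mathcal R|)$ is nonincreasing.

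By (2), $J\subseteq\mathcal R$ implies $\xi\le(W_J/L_J)g(\xi)$. Lemma A.2 gives
$$\mathbb E\left[\frac{\mathbb I\{J\subseteq\mathcal R\}}{h_k(|\mathcal R|)}\,\middle|\,D,A\right]\le\frac{W_J}{L_J}.$$
Both sides vanish if $J\not\subseteq A$. Summing over null $k$-subsets and using (5) and (6) proves $(\mathrm M_k)$.

**(ii) Confidence bound.** Let $Z$ be the sum of $W_J/L_J$ over the $k$-subsets of $\mathcal H_0$. By (5) and Markov's inequality, $Z\le\delta^{-1}\binom{m_0}k$ with probability at least $1-\delta$.

For each $v$, at least $\binom{V(A)}k-\binom vk$ null $k$-subsets of $A$ have load at most $\Lambda_k(v)$. Each contributes at least $1/\{h_k(|A|)\Lambda_k(v)\}$ to $Z$. Therefore
$$\binom{V(A)}k-\binom vk\le h_k(|A|)\Lambda_k(v)Z$$
for all $v$ simultaneously. Multiplying by $k!$ gives the claim.

**(iii) Characterisation.** If all loads of order $k$ are at most one, then (5) and (6) give $(\mathrm M_k)$.

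Conversely, fix a dataset $D$ and a $k$-set $J$. Take $\mathcal H_0=J$ and let the data be $D_\sigma$, with $\sigma$ uniform on $\Omega_J$. Assumption 1 holds, and $(\mathrm M_k)$ reads $k!L_J\le k!$.

**Corollary 1.** By Markov's inequality, with probability at least $1-\delta$,
$$\{\max(V-k+1,0)\}^k\le(V)_k\le\delta^{-1}m_0^k\,h_k(|\mathcal R|).$$
The arithmetic–geometric mean inequality gives
$$h_k(r)\le\prod_{i=0}^{k-1}\left(\frac{\alpha r}m+\frac i{n+1}\right)\le\left\{\frac{\alpha r}m+\frac{k-1}{2(n+1)}\right\}^k.$$
Take $k$th roots and divide by $|\mathcal R|$ to obtain (3). ∎

### A.3 Proof of Proposition 2.1

Put $f_i=S(X_i)$. By symmetry, ECOT returns $\mathrm{BH}_f(\sigma)$ on every $D_\sigma$. The claims about loads follow from Lemma A.1. When all loads are at most one, $A$ itself satisfies (2). When they equal one, (5) and (6) give equality in $(\mathrm M_k)$. ∎

### A.4 Proof of Proposition 2.2

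Independently of the data, draw a uniform $k$-subset $J$ of $\mathcal U$ and then a uniform $\sigma\in\Omega_J$. Define
$$Y(D,J)=W_J(D)-\frac{\mathbb I\{X_j\in B\text{ for all }j\in J\}}{\{\alpha Q(B)\}^k}.$$
With probability tending to one, $J$ avoids the symmetric difference in the hypothesis. Also $h_k(|A|)\to\{\alpha Q(B)\}^k$ in probability. Hence $Y(D,J)\to0$ in probability.

We next transfer this convergence to $D_\sigma$. Put $g=dQ/dF_0\ge\pi$. The event $\sigma(J)\subseteq\mathcal C$ has probability $(n)_k/(n+k)_k\to1$. Given this event and $J$, the law of $D_\sigma$ has density
$$\prod_{j\in J}\frac1{g(x_j)}\cdot\binom nk^{-1}\sum_{I\subseteq\mathcal C,\ |I|=k}\ \prod_{i\in I}g(x_i)$$
relative to the law of $D$. The first factor is at most $\pi^{-k}$. The second is an average of variables with one fixed integrable law. The densities are therefore uniformly integrable, and $Y(D_\sigma,J)\to0$ in probability.

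Since $h_k(r)\ge(\alpha r/m)^k$, the size condition makes $Y$ uniformly bounded. The convergence thus holds in $L^1$. Averaging over $\sigma$ and the randomness of the rule yields
$$L_J-\frac{(N_B)_k}{(n+k)_k\{\alpha Q(B)\}^k}\to0\quad\text{in }L^1,$$
where $N_B=\#\{i\in\mathcal C\cup J:X_i\in B\}$. By the law of large numbers, $L_J$ converges in probability to $\lambda=\{F_0(B)/(\alpha Q(B))\}^k$.

For each $\epsilon>0$, only an $o_P(1)$ fraction of all $k$-subsets therefore have $|L_J-\lambda|>\epsilon$. The deleted subsets form a limiting fraction $\eta^kQ(B)^k$ of all $k$-subsets, and the retained ones form a limiting fraction $(1-\eta^k)Q(B)^k$. Both fractions are positive, so the largest retained load converges to $\lambda$. ∎

### A.5 Proof of Theorem 2 and Corollary 2

**(i) Moment bounds.** Fix a dataset and $J\subseteq\mathcal U$ of size $k\le K$. By Theorem 1(iii), it suffices to show that the load of $J$ under Algorithm 1 is at most one.

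For $\sigma\in\Omega_J$, let $[a_i^\sigma,b_i^\sigma]$ be the interval assigned to observation $X_i$ when the algorithm is run on $D_\sigma$. It contains $S_\tau^{(j)}(X_i)$ whenever $|\tau(\mathcal U)\setminus\sigma(\mathcal U)|\le d$. In the restricted version we also require $i\in\tau(\mathcal U)$.

We claim that, for each $i$, these intervals intersect pairwise. Take $\sigma,\sigma'\in\Omega_J$, and put $T=\sigma(\mathcal U)$ and $T'=\sigma'(\mathcal U)$. Both sets contain $\mathcal U\setminus J$, so $s=|T\setminus T'|\le k$. We construct an $m$-set $T''$ as follows.

- In the unrestricted version, $s\le2d$. Take $T\cap T'$, together with $\lfloor s/2\rfloor$ elements of $T\setminus T'$ and $\lceil s/2\rceil$ elements of $T'\setminus T$.

- In the restricted version with $s=0$, take $T$, exchanging one element for $i$ if $i\notin T$.

- In the restricted version with $1\le s\le2d-1$, write $s-1=x+y$ with $0\le x,y\le d-1$. Start with $T\cap T'$. Add $x$ elements of $T\setminus T'$ and $y$ elements of $T'\setminus T$, all different from $i$. This is possible because $x,y\le s-1$. Finally add $i$, or any unused index if $i$ is already present.

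In every case $|T''\setminus T|\le d$ and $|T''\setminus T'|\le d$. In the restricted version, also $i\in T''$. For any $\tau$ with $\tau(\mathcal U)=T''$, both intervals contain $S_\tau^{(j)}(X_i)$. This proves the claim.

It follows that $a_i^\sigma\le b_i^{\sigma'}$ for all $\sigma,\sigma'\in\Omega_J$. Hence
$$f_i=\max_{\sigma\in\Omega_J}a_i^\sigma$$
belongs to every interval $[a_i^\sigma,b_i^\sigma]$. On each $D_\sigma$, the p-values from $f$ lie between $\underline p$ and $\overline p$. Therefore
$$\mathcal R^-(D_\sigma)\subseteq\mathrm{BH}_f(\sigma)\subseteq\mathcal R^+(D_\sigma).$$

Each factor of $h_K$ is increasing, so $h_K(r^-)/h_K(r^+)\le h_k(r^-)/h_k(r^+)$. The expected weight of $J$ on $D_\sigma$ is thus at most
$$\frac{\mathbb I\{J\subseteq\mathcal R^-(D_\sigma)\}}{h_k(|\mathcal R^+(D_\sigma)|)}\le\frac{\mathbb I\{J\subseteq\mathrm{BH}_f(\sigma)\}}{h_k(|\mathrm{BH}_f(\sigma)|)}.$$
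The vector $f$ does not depend on $\sigma$. Averaging over $\Omega_J$ and applying Lemma A.1 gives $L_J\le1$.

**(ii) Agreement with ECOT.** Every score value used by ECOT belongs to an observation in a test position after a permutation of depth at most one. It therefore lies in that observation's interval. If all intervals are single points, ECOT acts as it does for a fixed common score and returns the BH set. Algorithm 1 returns the same set, because $\mathcal R^-=\mathcal R^+$.

**(iii) Power comparison.** Let $j\in\mathcal R^{\rm init}$. Let $c$ be the minimum of $S^{(j)}(X_j)$ and the medians $\mu_{j\ell}$ for $\ell\in\mathcal R_j\setminus\{j\}$. Then $G_j(c)\le\alpha|\mathcal R_j|/m$, and $b_\ell\ge c$ for every $\ell\in\mathcal R_j$.

Permutations in $\Omega_{\{j\}}$ with $\sigma(j)=j$ only reorder the calibration sample, so they all contribute to $G_j(c)$. So do those with $\sigma(j)=i\in\mathcal C$ and $a_i\ge c$. Hence, for every $\ell\in\mathcal R_j$,
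$$\underline p_\ell\le\frac{1+\#\{i\in\mathcal C:a_i\ge c\}}{n+1}\le G_j(c)\le\frac{\alpha|\mathcal R_j|}m.$$
It follows that $j\in\mathcal R_j\subseteq\mathcal R^+$, and so $\mathcal R^{\rm ECOT}\subseteq\mathcal R^+$.

Each of the $K$ factors in $h_K(r^-)/h_K(r^+)$ is at least $r^-/r^+$. Thus
$$\mathbb E[|\mathcal R|\mid D]\ge r^-(r^-/r^+)^K=(r^-/r^+)^{K+1}r^+,$$
which gives the stated bound. Parts (i) and (iii) used only that the intervals contain the relevant refitted scores, so they also hold for larger intervals.

**Corollary 2.** Fix $c$ just to the right of $c^*$. There are $m\{\bar F(c)+o_P(1)\}$ test points with $a_j\ge c$, and each has $\overline p_j\le\bar F_0(c)+o_P(1)$. Since $\bar F_0(c)<\alpha\bar F(c)$, they all belong to $\mathcal R^-$ with probability tending to one. The same inequality shows that $\bar F(c^*)>0$. Letting $c\downarrow c^*$ gives $r^-/m\ge\bar F(c^*)-o_P(1)$.

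For the other direction, let $\hat c=\min_{j\in\mathcal R^+}b_j$. Then $\mathcal R^+=\{j:b_j\ge\hat c\}$, and the BH condition gives $\bar F_0(\hat c)\le\alpha\bar F(\hat c)+o_P(1)$. The continuous function $\bar F_0-\alpha\bar F$ tends to $1-\alpha$ at $-\infty$. It is therefore bounded away from zero on $(-\infty,c^*-\epsilon]$ for each $\epsilon>0$. Hence $\hat c\ge c^*-o_P(1)$ and $r^+/m\le\bar F(c^*)+o_P(1)$.

Thus $r^-/r^+\to1$ in probability. The algorithm returns $\mathcal R^-$ with probability tending to one, and $|\mathcal R^+\setminus\mathcal R^-|=o_P(m)$. ∎

### A.6 Proof of Theorem 3

In both constructions, null observations are uniform on $(0,1)$, non-null observations are uniform on $(1,2)$, and all are independent. We identify observations by their ranks in the pooled sample, which no permutation changes. Each learner gives score one to certain *flagged* points and zero to all others. On datasets not covered by its description, it flags nothing.

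**(i) The tail of ECOT.** The FDR bound and Markov's inequality give $\mathcal E(\gamma)\le\alpha/\gamma$.

For the reverse inequality, take $r\ge2$ non-nulls and put $v=\lceil\gamma(r+1)\rceil$. Let $r$ be large enough that $v\le r$, and let $m_0=m-r\ge v$. Choose
$$0<q<\frac{\alpha r m_0}{vm}.$$
Independently for every possible test set containing at least $r-1$ non-nulls, draw its flags as follows.

- With probability $1-q$, flag exactly its non-nulls.
- With probability $q$, flag $v$ uniformly chosen test nulls and all but $v-1$ uniformly chosen test non-nulls.

Each realisation of these draws is a two-sample learner.

Hold $m,r,q$ fixed and let $n\to\infty$. For each $j$, the refits of ECOT give equal weight to $n+1$ distinct test sets, whose flags are independent. In each of them, a given test null is flagged with probability at most $qv/m_0<\alpha r/m<1/2$. A given test non-null is unflagged with probability at most $q(v-1)/(r-1)\le qv/r<1/2$.

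By the law of large numbers, with probability tending to one the following hold for all $j$ and $\ell\ne j$:
$$G_j(1)<\alpha r/m,\qquad \mu_{j\ell}=\mathbb I\{\ell\notin\mathcal H_0\}.$$
Since $G_j(0)=1$, the set $\mathcal R_j$ then consists of $j$ and the non-nulls. Its size is $r$ or $r+1$, and $\mathcal R^{\rm init}$ is the flagged set.

With probability $q$, the observed test set has $r+1$ flags, of which $v$ are null. ECOT then does not prune, and its FDP is $v/(r+1)\ge\gamma$. By averaging, some deterministic learner has exceedance probability at least $q-o(1)$. Let $q$ increase to its upper limit, then let $m\to\infty$, and finally let $r\to\infty$. This gives $\mathcal E(\gamma)\ge\alpha/\gamma$.

**(ii) The lower bound.** Fix a large $r$ and put $v=\lceil\gamma r\rceil>2d$. Take $m\ge r$, with $r-v$ non-nulls. Put $b=\lfloor\alpha r(n+1)/m\rfloor$, and take $n\ge m$ large enough that $b\ge v$.

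Order all $b$-subsets of the $n+m_0$ null ranks. For any arrangement of the data, let $T$ be the set of null ranks in test positions. The learner flags every non-null, together with the first set $B$ in the ordering for which
$$|B\cap T|\ge v-d. \tag{7}$$
Such a set exists because $|T|\ge m_0\ge v$.

Call the observed $T$ *good* if the first set $B^*$ with $|B^*\cap T|\ge v-2d$ in fact satisfies $|B^*\cap T|\ge v$. Suppose $T$ is good. A permutation of depth at most $d$ changes each intersection size by at most $d$. After such a permutation, $B^*$ still satisfies (7), while every earlier set has intersection size at most $v-d-1$. All these refits therefore select $B^*$, and the dataset is $d$-stable.

Write $H=|B^*\cap T|\ge v$. There are $r-v+H\ge r$ flagged test points, each with conformal p-value
$$\frac{1+b-H}{n+1}\le\frac{\alpha r}m.$$
The remaining p-values equal one. Every $d$-faithful procedure therefore rejects exactly the flagged test points, and
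$$\mathrm{FDP}=\frac H{r-v+H}\ge\frac vr\ge\gamma.$$

Now choose the ordering uniformly at random. Given $T$, the set $B^*$ is uniform among the $b$-subsets with intersection size at least $v-2d$. Hence
$$\Pr(T\text{ is good})=\frac{\Pr(Z\ge v)}{\Pr(Z\ge v-2d)}, \tag{8}$$
where $Z$ is the intersection size of a uniform $b$-subset with a fixed $m_0$-set. Some deterministic ordering attains at least this probability.

As $n\to\infty$, the law of $Z$ tends to $\mathrm{Binomial}(m_0,\alpha r/m)$. As $m\to\infty$, this tends to $\mathrm{Poisson}(\alpha r)$. Let $Z$ now have this Poisson law, and put $\theta=\alpha/\gamma<1$. For each fixed $i\ge0$, domination by a geometric series gives
$$\frac{\Pr(Z\ge v-i)}{\Pr(Z=v-i)}=\sum_{s\ge0}\prod_{l=1}^s\frac{\alpha r}{v-i+l}\longrightarrow\frac1{1-\theta}\qquad(r\to\infty).$$
Also,
$$\frac{\Pr(Z=v)}{\Pr(Z=v-2d)}=\frac{(\alpha r)^{2d}}{(v)_{2d}}\longrightarrow\theta^{2d}.$$
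The ratio in (8) therefore tends to $\theta^{2d}$, which proves the lower bound.

**(iii) Attainment.** Algorithm 1 is $d$-faithful by Theorem 2(ii), and it satisfies $(\mathrm M_{2d})$ by Theorem 2(i). When $n\ge m$ and $|\mathcal R|\ge r$, the right side of (3) with $k=2d$ is at most
$$\delta^{-1/(2d)}\left(\alpha+\frac dr\right)+\frac{2d}r.$$
For any $\delta\in((\alpha/\gamma)^{2d},1)$, this is below $\gamma$ once $r$ is large. Hence $\mathcal E(\gamma)\le(\alpha/\gamma)^{2d}$, and part (ii) gives equality. ∎
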